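# On Cyclical Learning Rates and Saddle Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Su and Jordan bounded the excess risk of a diffusion model of stochastic gradient descent (SGD) on a nonconvex Morse function by $O(s)+D(s)e^{-\lambda_st}$, where $s$ is a constant learning rate and $\lambda_s\asymp e^{-2H_f/s}$. With a budget $N$, this gives a risk of order $1/\log N$ at best. We extend the bound to periodically modulated learning rates and obtain polynomial rates, both for the diffusion and for SGD with Gaussian gradient noise. Modulation changes the saddle barriers themselves. As a result, for an open and dense set of objectives, a cosine modulation beats **every** decaying schedule by a power of $N$. The only exception is that SGD cannot improve once decay already attains $N^{-1+o(1)}$. For double wells in any dimension, we determine the optimal exponent over **all** deterministic schedules and show that cyclical schedules attain it. The gap can be extreme: there are objectives on which the best decaying schedule for SGD has risk $N^{-0.01+o(1)}$ and a cyclical one has risk $N^{-1+o(1)}$.

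## 1 Introduction

Running SGD on a nonconvex objective $f$ requires a schedule of learning rates. Two families are in common use: decaying schedules, and cyclical schedules that repeatedly raise the rate again [Smi17, LH17]. We compare them in the model of Shi, Su and Jordan [SSJ20],

$$x_{k+1}=x_k-s_k\nabla f(x_k)-s_k\xi_k,\qquad \xi_k\ \text{i.i.d. standard Gaussian in }\mathbb R^d,\tag{1.1}$$

and in its continuous-time surrogate, the stochastic differential equation (SDE)

$$dX=-\nabla f(X)\,dt+\sqrt{s(t)}\,dW.\tag{1.2}$$

For a constant rate $s$, their main result [SSJ20, Theorems 1 and 2] is

$$\mathbb Ef(X(t))-f^\star\le O(s)+D(s)e^{-\lambda_st},\qquad \lambda_s\asymp e^{-2H_f/s}.\tag{1.3}$$

Here $f^\star=\min f$ and $H_f$ is the Morse saddle barrier. Their Theorem 3 transfers the bound to SGD over a fixed time horizon.

At time $N$, the exponential in (1.3) is small only if $s\gtrsim1/\log N$, so the guarantee is logarithmic. Decay eases this conflict, and the theory of simulated annealing suggests by how much. On a finite state space, the best cooling schedule fails with probability about $N^{-1/D}$, where $D$ is Catoni's *difficulty* of the landscape [Cat92].

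We show that (1.1) and (1.2) can converge faster than this. A learning rate that oscillates on the time scale of a single barrier crossing can lower the barrier out of a spurious well by a larger factor than the barrier into it.

### 1.1 Overview of contributions

Let $N$ be the number of iterations in (1.1) or the running time in (1.2). Write $[\kappa]=\min\{\kappa,1\}$ for SGD and $[\kappa]=\kappa$ for the SDE.

1. **Polynomial convergence under modulation.** Every periodic profile $\theta$ defines effective barriers and an exponent $\kappa_\theta$. When $\kappa_\theta>0$, Theorem 1 extends (1.3) to the rate $\sigma\theta(t)$, uniformly in time. It also gives risk at most $N^{-[\kappa_\theta]+o(1)}$ when the amplitude $\sigma$ is lowered in steps.

2. **Separation between cycling and decay.** The best decaying schedule has risk $N^{-[\kappa_{\rm dec}]+o(1)}$, where $\kappa_{\rm dec}$ is Catoni's exponent. Theorem 2 shows that for generic $f$, with any number of local minima, some profile $1+a\cos\omega t$ has $\kappa_\theta>\kappa_{\rm dec}$.

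3. **The optimal rate.** Theorem 3 shows that no schedule converges faster than polynomially. On a double well, the optimal exponent over all schedules is $[\sup_\theta\kappa_\theta]$.

Throughout, $f$ is fixed and $N\to\infty$. We determine exponents and do not track prefactors or dependence on the dimension.

### 1.2 Related work

Convergence under logarithmic cooling is classical [CHS87, Haj88]. Tang and Zhou [TZ21] give polynomial tail bounds for such cooling, and Wang and Zhu [WZ26] show that its mean loss is of order $1/\log t$. Optimal exponents for monotone cooling on finite spaces are due to Catoni [Cat92] and, without reversibility, to Trouvé [Tro96]. The constant $\kappa_{\rm dec}$, the form of $\kappa_\theta$ and our geometric sequence of amplitudes come from these papers and from [CC98].

For SGD, Azizian et al. [AIMM25] estimate the global convergence time at a constant rate through large deviations. Ozgul et al. [OHK+26] show, for block-separable objectives and under a spectral assumption, that decay is exponentially faster in the dimension than a small constant rate. Kontoyiannis and Meyn [KM26] use restarts and function values to retain the best state seen. Such adaptive methods can be faster, and they lie outside the class studied here.

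Nonmonotone noise has several precedents. Hajek and Sasaki [HS89] showed that monotone cooling need not be optimal on finite problems. Intermittent diffusion [CYZ13] switches the noise on and off, and oscillating temperatures drive Brownian motors [RBHH96]. Our Lemma 6.2 is a rigorous version, for modulated noise, of the logarithmic susceptibility of [SDRV97]. The reduction to a chain on the minima follows Freidlin and Wentzell [FW12]. To our knowledge, the generic separation of exponents and the optimal exponent over all schedules are new.

### 1.3 Organization

Section 2 fixes the assumptions and defines the barriers. Section 3 states the results, and Section 4 explains the mechanism. Section 5 proves the upper bounds, Section 6 analyzes the exponent, and Section 7 proves the lower bounds. Section 8 lists open questions. The appendices prove the technical lemmas.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ never depend on $N$ or on the schedule.

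**Assumption 2.1.** The objective $f\in C^\infty(\mathbb R^d)$ is a Morse function with $L$-Lipschitz gradient. Both $f(x)$ and $|\nabla f(x)|$ tend to infinity with $|x|$. There is a unique global minimizer $x^\star$ and at least one other local minimum.

For a Lipschitz gradient, the growth requirements amount to the confining and Villani conditions. Apart from uniqueness of $x^\star$, these are therefore the hypotheses on $f$ in the nonconvex case of [SSJ20, Theorem 3].

We normalize $f^\star=0$. Following a line of the gradient flow $\dot x=-\nabla f(x)$ shows that $f(x)\ge|x|-C$. Let $\mathcal M$ be the finite set of local minima, and let $\mathcal A_i$ be the basin of $i\in\mathcal M$. The basins are open and their union is dense. The initial law $\rho$ is fixed and compactly supported. For the lower bounds we also assume that $\rho(\mathcal A_i)>0$ for all $i$.

**Definition 2.2 (Schedules).** A schedule with budget $N$ is a deterministic sequence $s_0,\dots,s_{N-1}\in(0,1/L]$ for SGD, or a deterministic measurable function $s:[0,N)\to(0,1/L]$ for the SDE. It may depend on $f$ and $N$. Its *risk* is $\mathbb Ef(x_N)$ or $\mathbb Ef(X(N))$. Let $R_N$ be the infimum of the risk over all schedules, and $R_N^{\rm dec}$ the infimum over nonincreasing schedules.

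We treat both models through the equation

$$dX(t)=-\nabla f(X(\underline t))\,dt+\sqrt{s(t)}\,dW(t).\tag{2.1}$$

For the SDE, $\underline t=t$. For SGD, put $t_k=s_0+\dots+s_{k-1}$, and set $\underline t=t_k$ and $s(t)=s_k$ on $[t_k,t_{k+1})$. Then $(X(t_k))$ has the law of $(x_k)$.

The terminal time $T$ is at most $CN$. From time $T$ on we set $s=0$ and $\underline t=t$, so that $X$ follows the gradient flow. The process is Markov at the *grid times*, those with $\underline t=t$.

**Definition 2.3 (Cost).** A *weight* is a locally integrable function $\theta\ge0$ of time, and its *mass* on an interval is its integral there. A *profile* is a positive, continuous, periodic weight. A *path* with control $u$ solves $\dot\phi=-\nabla f(\phi)+u$. Its *cost* is $I_\theta(u)=\frac14\int|u|^2/\theta$, with $0/0=0$.

We will use the triangle inequality for $I_\theta^{1/2}$, together with

$$\int_J|u|\le2\Big(I_\theta(u1_J)\int_J\theta\Big)^{1/2},\tag{2.2}$$

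$$\tfrac14|u|^2=\tfrac14|\dot\phi-\nabla f(\phi)|^2+\tfrac d{dt}f(\phi).\tag{2.3}$$

For a profile $\theta$ and critical points $x,y$, let $V_\theta(x,y)$ be the infimum of the costs of paths from $x$ to $y$, over all bounded time intervals. Waiting at a critical point is free, so $V_\theta$ satisfies the triangle inequality. By (2.3), it is positive between distinct minima.

**Definition 2.4 (Effective barriers).** For $\varnothing\ne A\subset\mathcal M$, an *$A$-forest* assigns to each $k\in\mathcal M\setminus A$ one arrow $k\to k'\in\mathcal M$, with no cycles. Let $F_\theta(A)$ be the minimum of $\sum V_\theta(k,k')$ over $A$-forests. For $i\ne j$, the effective barrier from $i$ to $j$ is

$$H_\theta(i,j)=F_\theta(\{j\})-F_\theta(\{i,j\}).$$

It is positive, as one sees by deleting the arrow out of $i$ from an optimal $\{j\}$-forest. If there are only two minima, then $H_\theta=V_\theta$. With $m$ ranging over $\mathcal M\setminus\{x^\star\}$, define

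$$\bar H_\theta=\max_mH_\theta(m,x^\star),\qquad\kappa_\theta=\min_m\frac{H_\theta(x^\star,m)}{H_\theta(m,x^\star)}-1,\qquad\kappa_{\rm cyc}=\sup_\theta\kappa_\theta .$$

Let $\Phi(i,j)$ be the infimum, over curves joining $i$ to $j$, of the maximum of $f$ on the curve. Lemma 6.1 shows that $H_1(i,j)=\Phi(i,j)-f(i)$ for the constant profile $\theta\equiv1$. Thus $\bar H_1$ is the Morse saddle barrier $H_f$, and

$$\kappa_{\rm dec}:=\kappa_1=\min_m\frac{f(m)-f^\star}{\Phi(m,x^\star)-f(m)}>0 .\tag{2.4}$$

## 3 Main Results

Assumption 2.1 is in force throughout. Each statement applies to both SGD and the SDE unless we say otherwise.

### 3.1 Convergence under a cyclical learning rate

**Theorem 1.** *Let $\theta$ be a profile with $\kappa_\theta>0$, and let $\varepsilon>0$.*

*(a) For every sufficiently small constant $\sigma$, the learning rate $s(t)=\sigma\theta(\underline t)$ satisfies*

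$$\mathbb Ef(X(t))-f^\star\le C\sigma+Ce^{-\lambda t},\qquad\lambda=e^{-2(\bar H_\theta+\varepsilon)/\sigma},$$

*at all grid times $t\ge0$. The constant $C$ does not depend on $\sigma$ or $t$.*

*(b) For every large $N$ there is a nonincreasing step function $\sigma(\cdot)$ such that the schedule $s(t)=\sigma(\underline t)\theta(\underline t)$ has risk at most $N^{-[\kappa_\theta]+\varepsilon}$.*

For $\theta\equiv1$, part (a) is (1.3) up to the $\varepsilon$ in the barrier. A constant replaces $D(s)$, and the bound for SGD has no time horizon.

### 3.2 Cycling versus decay

The benchmark is the analogue of Catoni's theorem for our two models. We prove it because the comparison must cover all decaying schedules, including those of the discrete algorithm.

**Proposition 3.1.** $R_N^{\rm dec}=N^{-[\kappa_{\rm dec}]+o(1)}$.

Consider all objectives that satisfy Assumption 2.1 for some $L$. Give this class the topology of uniform convergence of the function and of each derivative.

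**Theorem 2.** *For every $f$ in an open and dense set, there is $\omega>0$ such that $\theta(t)=1+a\cos\omega t$ satisfies*

$$\kappa_\theta>\kappa_{\rm dec}\qquad\text{for all small }a>0 .$$

*For such $f$ and $\theta$, Theorem 1(b) yields a schedule whose risk is at most $N^{-c}R_N^{\rm dec}$ for large $N$. This holds always for the SDE, and for SGD whenever $\kappa_{\rm dec}<1$.*

An explicit sufficient condition on $f$ and the modulation is given in (6.2).

### 3.3 The optimal rate

Call $f$ a *double well* if it has exactly three critical points. These are $x^\star$, a local minimum $m$ and an index-one saddle $z$. The stable manifold $\Sigma$ of $z$ is a smooth hypersurface and is the common boundary of the two basins.

**Theorem 3.**

*(a) For every objective, $R_N\ge N^{-C}$ for large $N$, and $\kappa_{\rm cyc}<\infty$. For SGD, $R_N\ge N^{-1-o(1)}$.*

*(b) For a double well in any dimension,*

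$$R_N=N^{-[\kappa_{\rm cyc}]+o(1)} .$$

Part (a) shows that the restriction $\kappa_{\rm dec}<1$ in Theorem 2 is necessary. With Theorem 1, it also extends the formula in (b) to SGD on any landscape with $\kappa_{\rm cyc}\ge1$.

**Proposition 3.2.** *Let $f$ be a double well.*

*(a) $\kappa_{\rm cyc}\ge\operatorname{dist}(x^\star,\Sigma)^2/\operatorname{dist}(m,\Sigma)^2-1$.*

*(b) If every eigenvalue of $\nabla^2f(m)$ exceeds every eigenvalue of $\nabla^2f(x^\star)$, then $\kappa_{\rm cyc}>\kappa_{\rm dec}$.*

### 3.4 A one-dimensional example

Take a double well with $m=-1$, $z=0$ and $x^\star=2$, and with values $f(m)=\Delta\in(0,1)$, $f(z)=1+\Delta$ and $f(x^\star)=0$. Then $\kappa_{\rm dec}=\Delta$, while $\kappa_{\rm cyc}\ge3$. For SGD the comparison is as follows.

| Schedules | Optimal risk |
|---|---|
| Decaying | $N^{-\Delta+o(1)}$ |
| Cyclical, as in Theorem 1(b) | $N^{-1+o(1)}$ |
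| All | $N^{-1+o(1)}$ |

However small $\Delta$ is, cycling attains the exponent of strongly convex optimization.

## 4 Why Cyclical Learning Rates?

This section is informal and is not used in the proofs.

Consider two wells. At amplitude $\sigma$, the process leaves $m$ at rate about $e^{-2V_\theta(m,x^\star)/\sigma}$ and returns at rate about $e^{-2V_\theta(x^\star,m)/\sigma}$. The budget forces the first rate to be at least $1/N$. The probability left at $m$ is the ratio of the two rates, which is then at best $N^{-\kappa_\theta}$.

A decaying schedule is almost constant during almost every crossing. It therefore sees only the heights of the barriers. A short burst of noise acts before the gradient can respond, so it sees the widths of the basins. This explains Proposition 3.2(a).

Between these extremes, each climb to a saddle draws on the noise with its own time pattern $w(t)$. A modulation $a\cos\omega t$ lowers the cost of that climb by about $a|\hat w(\omega)|$, because the climb can choose the most favorable phase. One frequency at which the escape responds relatively more than the return is enough to improve the exponent. Theorem 2 says that such a frequency generically exists.

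## 5 Proof of the Convergence Rates

### 5.1 Estimates over bounded times

In probabilistic statements, intervals begin and end at grid times. The *variance* of an interval $J$ is $v(J)=\int_Js$. The following three lemmas are proved in Appendix A.

**Lemma 5.1 (Steering).** *Let a weight $\theta$ have mass $v>0$ on an interval of length at most $\ell$, and let $u$ steer $x$ to $y$ over this interval. For any $x',y'$, some control $u'$ steers $x'$ to $y'$ and satisfies*

$$I_\theta(u'-u)^{1/2}\le C_\ell\,(|x-x'|+|y-y'|)/\sqrt v .$$

**Lemma 5.2 (Uniform large deviations).** *Fix $\ell,M,\varepsilon>0$ and a compact set $K$. There are $c,C,\sigma_0>0$ such that the following hold for every schedule and every interval $J$ of length at most $\ell$, when $X$ begins $J$ at $x\in K$. In (i) and (ii), assume that $s=\sigma\theta$ on $J$ for a weight with $\int_J\theta\le M$ and some $\sigma\le\sigma_0$.*

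*(i) If a path from $x$ has cost $I\le M$, then $X$ stays within $\varepsilon$ of it with probability at least $e^{-2(I+\varepsilon)/\sigma}$.*

*(ii) For $I\le M$, the process stays within $\varepsilon$ of some path from $x$ of cost at most $I$, except with probability at most $e^{-2(I-\varepsilon)/\sigma}$.*

*(iii) If $v(J)\le\sigma_0$, then $X$ stays within $\varepsilon$ of the flow line from $x$, except with probability at most $e^{-c/v(J)}$.*

*(iv) For each $i\in\mathcal M$, the process ends $J$ within $\varepsilon$ of $i$ with probability at least $ce^{-C/v(J)}$.*

**Lemma 5.3 (Confinement).** *If $s\le1/(4a)$ throughout, then $\mathbb Ee^{af(X(t))}\le\mathbb Ee^{af(X(0))}+Ce^{aC}$ at all grid times. The constant $C$ does not depend on $a$.*

The choice $a=L/4$ is allowed for every schedule. It gives a sublevel set $K_0$ of $f$ such that, for all grid times $t$, all events $G$ and all $y>0$,

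$$\mathbb P(X(t)\in K_0)\ge\tfrac12,\qquad\mathbb E[f(X(t));G]\le y\,\mathbb P(G)+Ce^{-cy}.\tag{5.1}$$

### 5.2 Visits to the minima

Given $\ell\ge1$, let $\tau_0=0$ and let $\tau_{k+1}$ be the first grid time not before $\tau_k+\ell$. The intervals $[\tau_k,\tau_{k+1})$ are called *blocks*. Their lengths lie in $[\ell,\ell+1/L]$. Put $Y_k=X(\tau_k)$.

Let $B_i$ be the closed ball of radius $r$ about $i\in\mathcal M$, and let $B=\bigcup_iB_i$. We take $r$ so small that $f$ is $\mu$-strongly convex within $2r$ of each minimum, for some $\mu>0$. A *visit* to $i$ is an index $k$ with $Y_k\in B_i$.

Say that a block starting in $B_i$ *leaks* if $X$ moves more than $2r$ from $i$ during the block or ends it outside $B_i$. By Lemma 5.2(iii), a block of small variance $v$ satisfies

$$\mathbb P(\text{leak})\le e^{-c/v}.\tag{5.2}$$

Let $G$ be the event that $X$ stays within $2r$ of $x^\star$ on $[t',t]$. Then

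$$\mathbb E[f(X(t));G]\le Ce^{-\mu(t-t')}+C\sup_{[t',t)}s .\tag{5.3}$$

Indeed, an SGD step from that ball satisfies $\mathbb E[|x_{k+1}-x^\star|^2\mid x_k]\le(1-\mu s_k)|x_k-x^\star|^2+ds_k^2$. Itô's formula gives the analogue for the SDE, and $f(x)\le L|x-x^\star|^2/2$.

A schedule of infinite length is *$(\sigma,\eta)$-close* to a profile $\theta$ if $|s(t)/(\sigma\theta(t))-1|\le\eta$ throughout. Put $\beta=2/\sigma$. A probability is *negligible* if it is $O(e^{-M\beta})$ for every $M$. A union of $e^{C\beta}$ uniformly negligible events is negligible.

**Proposition 5.4.** *Given a profile $\theta$ and $\delta\in(0,1)$, there are $r,\ell,\eta$ such that the following hold for small $\sigma$, uniformly over $(\sigma,\eta)$-close schedules and starting indices.*

*(a) Fix $\delta'>0$ and a compact set of starting points. The probability that the next visit takes more than $e^{\delta'\beta}$ blocks is negligible.*

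*(b) From any point of $B_i$, the probability of visiting $j\ne i$ before revisiting $i$ lies between $e^{-\beta(1+\delta)H_\theta(i,j)}$ and $e^{-\beta(1-\delta)H_\theta(i,j)}$.*

*(c) The number of visits to $i$ before the next visit to $j\neq i$ has mean at most $e^{\beta(1+\delta)H_\theta(i,j)}$. It exceeds $e^{\beta(1+2\delta)H_\theta(i,j)}$ with negligible probability.*

The proof is in Appendix A.4. To apply the proposition to a finite stretch of a schedule, we continue that stretch by $\sigma\theta(\underline t)$. This does not affect events determined within the stretch.

### 5.3 Proof of Theorem 1

Write $\kappa=\kappa_\theta$ and $h_m=H_\theta(m,x^\star)$, so that $H_\theta(x^\star,m)\ge(1+\kappa)h_m$. Fix $\delta$ small in terms of $\varepsilon$ and $\theta$, and take $r,\ell,\eta$ from Proposition 5.4.

*Proof of (a).* Let $n_*=\lceil e^{\beta(1+3\delta)\bar H_\theta}\rceil$. The risk is always bounded, by (5.1). It therefore suffices to bound it by $C\sigma$ when $t\ge Cn_*$.

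Let $n$ be the index lying $\lceil\beta\rceil$ blocks before the block that contains $t$. By Lemma 5.3, $Y_{n-n_*}$ lies in a fixed compact set, except with probability $Ce^{-\beta}$. Fix a small $\delta'$. By Proposition 5.4(a) and (c), we may discard a negligible event and assume two things between the indices $n-n_*$ and $n$:

- all gaps between visits are at most $e^{\delta'\beta}$;
- no $m\ne x^\star$ is visited more than $e^{\beta(1+2\delta)h_m}$ times without an intervening visit to $x^\star$.

In particular, $x^\star$ is visited in this range. Let $k$ be its last visit there.

Suppose that other minima are visited between $k$ and $n$, and let $m$ be one of them with the largest $h_m$. Then $n-k\le e^{\beta(1+3\delta)h_m}$. Summing Proposition 5.4(b) over these $k$ bounds the probability of this case by

$$\sum_me^{\beta h_m(1+3\delta-(1-\delta)(1+\kappa))}\le Ce^{-c\beta}.$$

Otherwise $n-k\le e^{\delta'\beta}$. If $\delta'$ is small, (5.2) shows that no block between the index $n-e^{\delta'\beta}$ and time $t$ leaks, except with probability $Ce^{-c\beta}$. The process then stays within $2r$ of $x^\star$ on $[\tau_n,t]$. We conclude by (5.3) and by (5.1) with $y=\beta$. ∎

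*Proof of (b).* Put $n=N^{1/(1+5\delta)}$ and $n_*=\lceil n^{1+4\delta}\rceil$. The schedule begins with stages $q=0,\dots,Q$, each of $n_*$ blocks. The amplitude in stage $q$ is given by

$$2/\sigma_q=b_q\log n,\qquad b_q=(1+\eta/4)^q/\bar H_\theta .$$

Choose $Q$, independently of $N$, so that the bound (5.2) is at most $N^{-\kappa-2}$ at amplitudes up to $\sigma_Q$. These stages use $O(n_*\log N)=o(N)$ of the budget. Spend the rest at amplitude $N^{-[\kappa]}\log^2N$. In both models, this last phase lasts a time at least $c\log^2N$.

For large $N$, stages $q$ and $q+1$ together are $(\sigma_q,\eta)$-close to $\theta$. Consider $n_*$ consecutive blocks that begin in a stage $q<Q$, from a fixed compact set, and produce no visit to $x^\star$. Up to a negligible event, the gaps between visits are at most $n^\delta$. Hence some $m$ is visited more than $n^{1+2\delta}$ times. By Proposition 5.4(c), again up to a negligible event, this $m$ satisfies $b_qh_m>1$.

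No such $m$ exists when $q=0$. So $x^\star$ is visited by index $n_*$, up to a negligible event. For any $q<Q$, an excursion from $B_{x^\star}$ reaches a given such $m$ with probability at most

$$n^{-(1-\delta)b_qH_\theta(x^\star,m)}\le n^{-(1-\delta)(1+\kappa)}.$$

Sum over the starting indices below $Qn_*$. Except with probability $N^{-\kappa+O(\delta)}$, every visit to $x^\star$ at such an index is followed by another within $n_*$ blocks. Then $x^\star$ is visited in stage $Q$.

From that visit on, no block leaks, except with probability $CN^{-\kappa-1}$. Apply (5.3) to the last phase, and (5.1) with $y=\log^2N$ to the exceptional events. The risk is at most $N^{-[\kappa]+O(\delta)}$. ∎

## 6 Geometrizing the Exponent

### 6.1 The constant profile

Put $S(i,j)=f(i)+V_1(i,j)$. By (2.3) and time reversal, $S$ is symmetric and $S\ge\Phi$. Concatenating curves gives

$$\Phi(i,k)\le\max\{\Phi(i,j),\Phi(j,k)\}.\tag{6.1}$$

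**Lemma 6.1.** $H_1(i,j)=\Phi(i,j)-f(i)$.

*Proof.* We first show that $\Phi(i,j)$ is the minimum, over chains of minima from $i$ to $j$, of the largest value of $S$ on a link of the chain. By (6.1), that minimum is at least $\Phi(i,j)$.

For the converse, take any curve from $i$ to $j$. The closures of the basins cover it. By connectedness there is a chain in which each link $k,l$ has a point $y\in\overline{\mathcal A_k}\cap\overline{\mathcal A_l}$ on the curve. Climb from near $k$ to near $y$ along a reversed flow line, and descend from near $y$ towards $l$ along a flow line. Join these pieces by short segments run at unit speed, whose costs tend to zero with their lengths. By (2.3), $S(k,l)\le f(y)$, as required.

By Definition 2.4, $H_1(i,j)+f(i)$ is the least $S$-weight of a spanning tree minus the least $S$-weight of a two-tree forest separating $i$ from $j$. Deleting the heaviest link on the route from $i$ to $j$ in an optimal tree shows that this difference is at least $\Phi(i,j)$. Joining the two trees of an optimal forest by a link of an optimal chain shows that it is at most $\Phi(i,j)$. ∎

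### 6.2 Weak modulation

Call $f$ *regular* if:

- (R1) its critical values are distinct;
- (R2) both branches of the unstable manifold of each index-one saddle end at local minima;
- (R3) the minimum in (2.4) is attained at a single point $m_0$.

Call a pair $\{i,j\}$ an *edge* if $S(i,j)=\Phi(i,j)$.

**Lemma 6.2.** *Let $f$ be regular and let $\{i,j\}$ be an edge. Then $\Phi(i,j)=f(z)$ for an index-one saddle $z$ whose branches end at $i$ and $j$. Let $y_{ij}$ be the solution of $\dot y=\nabla f(y)$ that runs from $i$ to $z$, and put $w_{ij}=|\nabla f(y_{ij})|^2$. For every continuous periodic $g$, as $a\downarrow0$,*

$$V_{1+ag}(i,j)=V_1(i,j)-a\chi_{ij}(g)+o(a),\qquad\chi_{ij}(g)=\max_\tau\int_{\mathbb R}g(t+\tau)w_{ij}(t)\,dt .$$

*Proof.* Components of sublevel sets merge only at index-one saddles. So $\Phi(i,j)=f(z)$ for such a saddle, which is unique by (R1).

Let $\phi_n$ be paths from $i$ to $j$, extended by constants to $\mathbb R$, with $I_1(u_n)\to f(z)-f(i)$. By (2.3), $\max f(\phi_n)\le f(z)+o(1)$. The distance from $\phi_n$ to $z$ tends to zero. Otherwise the time-one flow map would turn some $\phi_n$ into a curve from $i$ to $j$ lying strictly below $f(z)$. Shift time so that $\phi_n(0)\to z$.

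Let $\psi_n(t)$, for $t\ge0$, denote either $\phi_n(-t)$ or $\phi_n(t)$. Applying (2.3) on $(-\infty,0]$ shows that in both cases

$$\int_0^\infty|\dot\psi_n+\nabla f(\psi_n)|^2\to0 .$$

Recenter $\psi_n$ at its first exit time from a small ball about $z$. This time tends to infinity. Hence a subsequence converges locally uniformly to a nonconstant flow line that lies in the ball at all negative times. That line is a branch of the unstable manifold of $z$, and by (R2) it ends at a minimum. Since $f$ can rise only by $o(1)$ along $\psi_n$, this minimum is the endpoint of $\psi_n$. The two branches therefore end at $i$ and $j$.

With the recentering used for $\phi_n(-t)$, it follows that $u_n\to2\nabla f(y_{ij})$ in $L^2_{\rm loc}$. The norms converge as well, because $\int w_{ij}=f(z)-f(i)$. Thus every minimizing sequence has a subsequence along which translates of $|u_n|^2/4$ converge to $w_{ij}$ in $L^1(\mathbb R)$.

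Finally,

$$I_{1+ag}(u)=I_1(u)-\tfrac a4\int g|u|^2+O(a^2)I_1(u).$$

Suitable translates of a minimizing sequence give the upper bound on $V_{1+ag}$. For the lower bound, take controls that are optimal for $1+ag$ up to an error $a^2$. As $a\downarrow0$ they form a minimizing sequence for $I_1$, so the preceding paragraph applies to them. ∎

Every link of a minimum spanning tree for $S$ is an edge, by the chain description of $\Phi$. Distinct edges have distinct weights, by Lemma 6.2, so (6.1) shows that the edges contain no cycle. The edges therefore form the unique minimum spanning tree $\mathcal T$.

Let $i=k_0,\dots,k_n=j$ be a route in $\mathcal T$, with heaviest edge $\{k_l,k_{l+1}\}$. By the proof of Lemma 6.1, the unique optimal $\{i,j\}$-forest is $\mathcal T$ without this edge. The same tree and forest remain optimal for $1+ag$ when $a$ is small. Cancelling their common arrows gives

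$$H_{1+ag}(i,j)=H_1(i,j)-aD_g(i,j)+o(a),\qquad D_g(i,j)=\sum_{b\le l}\chi_{k_bk_{b+1}}(g)-\sum_{b<l}\chi_{k_{b+1}k_b}(g).$$

By (R3), we conclude that $\kappa_{1+ag}>\kappa_{\rm dec}$ for all small $a>0$ whenever

$$\frac{D_g(m_0,x^\star)}{H_1(m_0,x^\star)}>\frac{D_g(x^\star,m_0)}{H_1(x^\star,m_0)} .\tag{6.2}$$

For $g=\cos\omega t$ we have $\chi_{ij}(g)=|\hat w_{ij}(\omega)|$, where $\hat w(\omega)=\int e^{\mathrm i\omega t}w(t)\,dt$.

### 6.3 Proof of Theorem 2

We show that the regular objectives satisfying (6.2) for some $g=\cos\omega t$ form an open and dense set. The comparison of risks then follows from Theorem 1(b) and Proposition 3.1.

**Openness.** Near a regular $f$, the critical points, the critical values and compact pieces of the branches vary continuously. Each branch keeps its limiting minimum.

If the branches of an index-one saddle $z$ end at $i\ne j$, then $S(i,j)\le f(z)$, with equality for the saddles of $\mathcal T$. So $\mathcal T$ is also the minimum spanning tree of the graph whose links are these saddles, weighted by their values. Hence regularity persists and $\mathcal T$ is locally constant.

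Each $w_{ij}$, suitably translated, varies continuously at each time and in total integral. By Scheffé's lemma it varies continuously in $L^1$. Thus (6.2) persists.

**Density of regular objectives.** We obtain (R1) and (R3) by adding small bumps that are constant near the critical points.

Condition (R2) is automatic when $d=1$. For $d\geq2$, take a point on a branch and perturb $f$ by $\sum_{b<d}c_b\psi_b$. Choose the $\psi_b$ supported in a small ball about that point and vanishing on the branch, with gradients along the branch equal to a nonnegative bump times a normal frame.

Consider the position of the perturbed branch at a later time, when it is below the ball in level. By the variational equation, its derivatives in the $c_b$ and in time form a basis if the ball is small. Since the basins are dense, arbitrarily small coefficients send the branch into a basin. The flow from there on is unchanged. Ending at a minimum is an open condition, so we can treat the branches one at a time.

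**Density of (6.2).** Let $f$ be regular, and let $\{m_0,k_1\}$ be the first edge on the route from $m_0$ to $x^\star$. Write $y=y_{m_0k_1}$ and $w=w_{m_0k_1}$. The term $|\hat w(\omega)|$ occurs in $D_g(m_0,x^\star)$ with coefficient $1$, and it does not occur in $D_g(x^\star,m_0)$.

The branches converge exponentially at both ends, so every $w_{ij}$ is a Schwartz function. Each $\hat w_{ij}(\omega)$ thus decays faster than any power of $\omega$. We will perturb $f$ so that only $w$ changes and its new transform at $\omega$ is polynomially large.

Choose a cutoff $\zeta$ equal to $1$ near $y(0)$, whose support meets no critical point and no other branch. Choose a smooth bump $b\ge0$ with $\int b=1$, supported at times when $\zeta=1$ near $y(t)$. Fix an integer $q\ge2$. Since $f(y(t))$ is strictly increasing, we may define

$$G(f(y(t)))=\omega^{-q-1}b(t)\sin\omega t,\qquad\tilde f=f+\zeta\,G(f),$$

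with $G$ extended by zero. Then $\|\tilde f-f\|_{C^q}=O(1/\omega)$. For large $\omega$, the critical points, the critical values and all other branches are unchanged.

Along $y$ we have $\nabla\tilde f=(1+\alpha)\nabla f$, where

$$\alpha(t)=G'(f(y(t)))=\omega^{-q}\frac bw\cos\omega t+\omega^{-q-1}\frac{b'}w\sin\omega t .$$

So the same curve is a branch for $\tilde f$. Its new time is $\tilde t=t-\int_{-\infty}^t\alpha/(1+\alpha)$, and $\tilde w\,d\tilde t=(1+\alpha)w\,dt$. Integration by parts gives, uniformly in $t$,

$$\omega(t-\tilde t)=\omega^{-q}\frac bw\sin\omega t+O(\omega^{-q-1}).$$

Therefore

$$\begin{aligned}\int e^{\mathrm i\omega\tilde t}\,\tilde w\,d\tilde t&=\hat w(\omega)+\omega^{-q}\int b(t)e^{\mathrm i\omega t}(\cos\omega t-\mathrm i\sin\omega t)\,dt+O(\omega^{-q-1})\\&=\omega^{-q}+O(\omega^{-q-1}).\end{aligned}$$

For large $\omega$ this term dominates all others in (6.2), so (6.2) holds for $\tilde f$. Since $q$ is arbitrary, density follows. ∎

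### 6.4 Double wells

Let $f$ be a double well. A *pulse* is a weight of positive mass on a bounded interval. Let $E_\theta(i)$ be the infimum of the costs of paths from $i$ to $\Sigma$ over that interval. The next two lemmas connect arbitrary schedules to profiles. Their proofs are in Appendix B.

**Lemma 6.3.** *Every pulse satisfies $E_\theta(x^\star)\le(1+\kappa_{\rm cyc})E_\theta(m)$.*

**Lemma 6.4.** *Given $\varepsilon\in(0,1)$, there are a small radius $r$, an integer $p$ and constants $c,M>0$ with the following property. Let $\theta$ be a pulse on $p$ consecutive intervals with lengths in $[1,1+1/L]$, and suppose that the largest of their masses is $1$. Then $c\le E_\theta(i)\le M$ for both minima $i$. Moreover, every path that starts in $B_i$ and costs at most $(1-\varepsilon)E_\theta(i)$ is within $r/2$ of $i$ at the end of one of these intervals.*

*Proof of Proposition 3.2.* For (a), take $\theta=1/\ell$ on $[0,\ell]$ and let $\ell\to0$. Then $E_\theta(i)\to\operatorname{dist}(i,\Sigma)^2/4$. A straight segment gives the upper bound, and (2.2) with Gronwall's inequality gives the lower bound. Now apply Lemma 6.3.

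For (b), note that a double well is regular. Let $w_m$ and $w_\star$ be $w_{mx^\star}$ and $w_{x^\star m}$, normalized to have integral one. Suppose that (6.2) fails for every periodic $g$. Periodizing a function $g\in C_c(\mathbb R)$ with a period tending to infinity, we obtain

$$\int gw_m\le\sup_\tau\int g(\cdot+\tau)\,w_\star .$$

The convolutions $w_\star*\nu$, with $\nu$ a subprobability measure, form a weak-* compact convex set. By the Hahn–Banach theorem, $w_m=w_\star*\nu$ for some such $\nu\neq0$.

Choose $\lambda$ strictly between the spectra of the two Hessians. The derivative of $\log w_{ij}$ is twice a Rayleigh quotient of $\nabla^2f(y_{ij})$. Considering $t\to-\infty$, we see that $\int e^{-2\lambda t}w_m$ is finite and $\int e^{-2\lambda t}w_\star$ is infinite. By Tonelli's theorem, this contradicts $w_m=w_\star*\nu$. ∎

## 7 Proof of the Lower Bounds

Say that a run *fails* if $X(T)\notin\mathcal A_{x^\star}$. The risk is at least $c\,\mathbb P(\text{failure})$. A visit to any $m\ne x^\star$ after time $T$ implies failure.

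**Lemma 7.1.**

*(a) Fix $r,\ell$ and $m\in\mathcal M$. There are $k_1\ge2$ and $c>0$ such that $\mathbb P(Y_{k_1}\in B_m)\ge c$ for every schedule.*

*(b) For SGD, $R_N\ge N^{-1-o(1)}$.*

*Proof.* For (a), take a compact subset of $\mathcal A_m$ with positive $\rho$-mass. Choose $k_1$ so that the flow brings it within $r/2$ of $m$ in $k_1$ blocks. If these blocks have small total variance, use Lemma 5.2(iii). Otherwise use Lemma 5.2(iv).

For (b), let $\nu_k=\mathbb E|x_k-\mathbb Ex_k|^2$. Then $\nu_0>0$, because $\rho$ charges two basins. The map $x\mapsto x-s\nabla f(x)$ multiplies distances by at least $1-Ls$. Hence

$$\nu_{k+1}\ge(1-Ls_k)^2\nu_k+s_k^2\ge\frac{\nu_k}{1+L^2\nu_k},$$

and so $\nu_N\ge c/N$. On the other hand, $|x-x^\star|^2\le C(f+f^2)$, and Lemma 5.3 gives $\mathbb Ef(x_N)^2\le\log^2N\;\mathbb Ef(x_N)+O(N^{-2})$. ∎

### 7.1 Proof of Proposition 3.1

The upper bound is Theorem 1(b) with $\theta\equiv1$. By Lemma 7.1(b), it remains to show that every nonincreasing schedule fails with probability at least $N^{-\kappa-o(1)}$, where $\kappa=\kappa_{\rm dec}$.

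Let $m_0$ attain the minimum in (2.4). Put $h_m=H_1(m,x^\star)$ and $h=h_{m_0}$, so that $H_1(x^\star,m_0)=(1+\kappa)h$. Call $m\ne x^\star$ *deep* if $h_m\ge h$.

Fix $\varepsilon\in(0,h/4)$ so small that $h_m<h-4\varepsilon$ for every $m\ne x^\star$ that is not deep. Apply Proposition 5.4 with $\theta\equiv1$, taking $\delta$ small compared with $\varepsilon$ and with the nonzero differences between barriers.

For an integer $\beta$, let *stage* $\beta$ consist of the blocks on which $2/s\in[\beta,\beta+1)$ throughout. These blocks are consecutive, and for large $\beta$ they are $(2/\beta,\eta)$-close to the constant profile. At most one other block begins with $\lfloor2/s\rfloor=\beta$, and we call it *transitional*. Put $n_\beta=\lceil e^{\beta(h-\varepsilon)}\rceil$, and let $\beta_0$ be a large integer.

**Step 1: staying in a deep well.** *Suppose that a deep minimum $m$ is visited when $2/s\ge\beta_0$, and that each stage $\beta$ has at most $n_\beta$ blocks left. Then the run fails with conditional probability at least $1/2$.*

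Let $\mathcal C=\{i:\Phi(i,m)<\Phi(m,x^\star)\}$. This set contains $m$ and does not contain $x^\star$. For $i\in\mathcal C$ and $j\notin\mathcal C$, (6.1) gives $\Phi(i,j)\ge\Phi(m,x^\star)$. Hence $H_1(m,j)\ge h$, and $H_1(i,j)>H_1(i,m)$ when $i\ne m$.

Run at most $n_\beta$ blocks of stage $\beta$ from $B_i$, with $i\in\mathcal C$. Each of the following events has probability at most $Ce^{-c\beta}$.

- A given $j\notin\mathcal C$ is visited before $m$, where $i\ne m$. Proposition 5.4(b) and (c) bound this by $e^{\beta(1+\delta)H_1(i,m)-\beta(1-\delta)H_1(i,j)}$.
- A given $j\notin\mathcal C$ is visited after a visit to $m$. Proposition 5.4(b) bounds this by $n_\beta e^{-\beta(1-\delta)h}$.
- The last block ends outside $B$. Up to a negligible event, this requires one of the last $e^{\delta'\beta}$ blocks to leak, so (5.2) applies with $\delta'$ small.

The stage therefore ends in $\bigcup_{i\in\mathcal C}B_i$, except with probability $Ce^{-c\beta}$. By (5.2), the same holds for a transitional block. The sum of these errors over $\beta\ge\beta_0$ is at most $1/2$ when $\beta_0$ is large.

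**Step 2: entering a deep well.** *Let $\beta\ge\beta_0$. From any point of $K_0$, the probability $\pi$ of visiting a deep minimum within $n_\beta$ blocks of stage $\beta$ is at least $e^{-\beta(\kappa h+3\varepsilon)}$.*

From $K_0\cup B$, the next visit to $x^\star$ or to a deep minimum comes within $n_\beta/4$ blocks, up to a negligible event. This follows from Proposition 5.4(a) and (c).

Between two visits to $x^\star$, the mean number of visits to any $i\ne x^\star$ is at most

$$e^{-\beta(1-\delta)H_1(x^\star,i)+\beta(1+\delta)H_1(i,x^\star)}\le1,$$

because $H_1(x^\star,i)-H_1(i,x^\star)=f(i)>0$. Put $n'=\lfloor e^{\beta(h-2\varepsilon)}\rfloor$. By Markov's inequality and Proposition 5.4(a), $n'$ successive returns to $x^\star$ take fewer than $n_\beta/4$ blocks, with probability $1-o(1)$.

We may assume that $\pi<1/4$. Then for each $l\le n'$, with probability at least $1/2$, the $l$-th visit to $x^\star$ occurs within $n_\beta/2$ blocks and before any deep visit. Given this, a deep minimum is visited before the next return to $x^\star$, and within $n_\beta/4$ blocks, with probability at least $\frac12e^{-\beta(1+\delta)(1+\kappa)h}$. These events are disjoint for different $l$. Therefore

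$$\pi\ge\tfrac14n'e^{-\beta(1+\delta)(1+\kappa)h}\ge e^{-\beta(\kappa h+3\varepsilon)}.$$

**Step 3: conclusion.** Suppose that some stage $\beta\ge\beta_0$ has at least $n_\beta$ blocks, and take the last such stage. Then $n_\beta\le CN$. Apply (5.1) and Step 2 to its final $n_\beta$ blocks, and then apply Step 1. The failure probability is at least $cN^{-(\kappa h+3\varepsilon)/(h-\varepsilon)}$.

If there is no such stage, let $k\ge k_1$ be the first index with $2/s(\tau_k)\ge\beta_0$. We claim that $\mathbb P(Y_k\in B_{m_0})\ge c$. For $k=k_1$ this is Lemma 7.1(a). For $k>k_1$, the interval $[\tau_{k-2},\tau_k]$ has variance at least $2/\beta_0$, so (5.1) and Lemma 5.2(iv) apply. Step 1 then gives a constant failure probability.

Letting $\varepsilon\downarrow0$ completes the proof. ∎

### 7.2 Proof of Theorem 3

We use blocks with $\ell=1$.

*Proof of (a).* Fix $m\ne x^\star$. Let $q_k$ be the bound (5.2) for block $k$, or $1$ if the variance is too large for (5.2) to apply. At most $CN$ of the $q_k$ are nonzero. Let $k_0\ge k_1$ be the least index with $\sum_{k\ge k_0}q_k\le1/2$. A visit to $m$ at an index at least $k_0$ leads to failure with probability at least $1/2$.

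If $k_0=k_1$, apply Lemma 7.1(a). Otherwise some $k\ge k_0-1$ has $q_k\ge c/N$, so block $k$ has variance at least $c/\log N$. By (5.1) and Lemma 5.2(iv), $\mathbb P(Y_{k+1}\in B_m)\ge N^{-C}$.

This proves that $R_N\ge N^{-C}$. Theorem 1(b) for the SDE then gives $\kappa_{\rm cyc}<\infty$. The bound for SGD is Lemma 7.1(b). ∎

*Proof of (b).* The upper bound is Theorem 1(b). By Lemma 7.1(b), it suffices to show that every schedule fails with probability at least $N^{-\kappa_{\rm cyc}-o(1)}$.

**Step 1: leaving a well.** Fix $\varepsilon\in(0,1/4)$ and take $r,p$ from Lemma 6.4. Let $J_k=[\tau_k,\tau_{k+p}]$ and $v_k=v(J_k)$. When $v_k>0$, let $E_k(i)$ be $E_\theta(i)$ for the pulse $\theta=s|_{J_k}$, and put $E_k=\min_iE_k(i)$. By Lemma 6.4 and scaling, $c/v_k\le E_k(i)\le C/v_k$.

For a small constant $\bar v$, chosen last, set

$$q_k=e^{-2(1-2\varepsilon)E_k}\quad\text{if }0<v_k\le\bar v .$$

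Set $q_k=1$ if $v_k>\bar v$, and $q_k=0$ if $v_k=0$. Apply Lemma 5.2(ii) with $\sigma$ equal to the largest block variance in $J_k$. Together with Lemma 6.4, it gives

$$\mathbb P(\text{no visit to }i\text{ at }k+1,\dots,k+p\mid Y_k=x)\le q_k\qquad(x\in B_i).\tag{7.1}$$

**Step 2: entering a well.** Put $\Lambda=(1+\kappa_{\rm cyc})(1+\varepsilon)/(1-2\varepsilon)$. There is an integer $p'$ such that, if $0<v_k\le\bar v$ and every block involved has variance at most $\bar v$, then

$$\mathbb P(Y_{k+p+p'}\in B\mid Y_k=x)\ge\tfrac12q_k^\varepsilon\qquad(x\in K_0),\tag{7.2}$$

$$\mathbb P(Y_{k+p+p'}\in B_m\mid Y_l=x)\ge\tfrac14q_k^\Lambda\qquad(x\in B_{x^\star},\ k-p-p'<l\le k-p').\tag{7.3}$$

To see this, fix a small $\gamma>0$. Nearly optimal paths for $E_k(x^\star)$ end in a fixed compact subset of $\Sigma$, by (2.2). Choose a finite subset of $\mathcal A_m$ that comes within $\gamma$ of every point of that set. Choose also a finite subset of the union of the basins that comes within $\gamma$ of every point of $K_0$. Take $p'$ so large that, in time $p'$, the flow brings both finite sets within $r/2$ of their minima and brings $B_{x^\star}$ within $\gamma/2$ of $x^\star$.

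By Lemma 5.1, any $x\in K_0$ can be steered over $J_k$ to the second finite set, at cost at most $C\gamma^2/v_k$ for the weight $s$. Likewise, for small $\gamma$, any point within $\gamma$ of $x^\star$ can be steered to the first set at cost at most $(1+\varepsilon/2)E_k(x^\star)$.

Use Lemma 5.2(i) on $J_k$, and Lemma 5.2(iii) before and after $J_k$. Since $E_k\ge c/v_k$, this gives (7.2). It also gives the lower bound $\frac14e^{-2(1+\varepsilon)E_k(x^\star)}$ for the probability in (7.3). Lemma 6.3 shows that $E_k(x^\star)\le(1+\kappa_{\rm cyc})E_k$, which proves (7.3).

Put $P=2(p+p')$. Decrease $\bar v$ so that $v_k\le\bar v$ implies $q_k\le1/(20P)$.

**Step 3: the end of the schedule.** Let $k_0\ge k_1$ be the least index with $\sum_{k\ge k_0}q_k\le1/2$. Consider a visit to $i$ at an index at least $k_0$. By (7.1), with probability at least $1/2$, every later run of $p$ consecutive indices contains a visit to $i$. For $i=m$ this implies failure. It therefore suffices to bound from below the probability of visiting $m$ at an index at least $k_0$.

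If $k_0=k_1$, that probability is at least $c$ by Lemma 7.1(a). If $v_{k_0-1}>\bar v$, it is at least $c$ by (5.1) and Lemma 5.2(iv).

In the remaining case, $\sum_{k\ge k_0}q_k\ge0.45$, and $v_k\le\bar v$ for all $k\ge k_0$. Let $k_2\ge k_0$ be the first index with $q_{k_2}\ge N^{-2}$. At most $CN$ of the $q_k$ are nonzero. So for large $N$ this index exists, and $\sum_{k\ge k_2+P}q_k\ge1/4$. Choose a residue class $\mathcal K$ modulo $P$ among the indices $k\ge k_2+P$ such that $\sum_{\mathcal K}q_k\ge1/(4P)$.

By (5.1) and (7.2), $Y_{k_2+P/2}\in B$ with probability at least $N^{-2\varepsilon}/4$. If this is a visit to $m$, nothing more is needed. So start from a point of $B_{x^\star}$ at this index, and let $\pi$ be the probability of ever visiting $m$.

Suppose that $\pi<1/4$, and fix $k\in\mathcal K$. With probability at least $1/4$, the process visits $x^\star$ in $(k-P/2,k-p']$ before it has visited $m$. By the strong Markov property and (7.3), its first visit to $m$ lies in $(k-P/2,k+P/2]$ with probability at least $q_k^\Lambda/16$. These ranges are disjoint. Jensen's inequality over at most $CN$ nonzero terms gives

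$$\pi\ge\frac1{16}\sum_{k\in\mathcal K}q_k^\Lambda\ge cN^{1-\Lambda}.$$

In every case the failure probability is at least $cN^{1-\Lambda-2\varepsilon}$. Let $\varepsilon\downarrow0$. ∎

## 8 Discussion

The saddle barriers that govern a constant learning rate also govern every decaying schedule. Periodic modulation replaces them with effective barriers, and for generic objectives this improves the exponent. The guarantee in (1.3) thus improves from logarithmic to polynomial, with an exponent beyond that of classical annealing.

Three questions remain open. First, beyond double wells, we have identified the optimal exponent over all schedules only for SGD with $\kappa_{\rm cyc}\ge1$. Several nested periods may do better on more complicated landscapes. Second, our schedules depend on $f$, and we have no rule for finding a good frequency from the iterates. Third, we kept the isotropic Gaussian noise of [SSJ20]. Minibatch noise leads to a different cost, for which the comparison would have to be redone.

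## Appendix A. Technical Details for Section 5

In Sections A.1 and A.2, the interval starts at time $0$, and $\Theta(t)=\int_0^t\theta$.

### A.1 Proof of Lemma 5.1

Let $\Psi_t$ be the flow of $\dot x=-\nabla f(x)+u(t)$. Both $\Psi_t$ and its inverse are $e^{L\ell}$-Lipschitz. Let $x''$ be the point that this flow carries to $y'$ at the final time, so that $|x''-x|\le e^{L\ell}|y-y'|$.

The path $\Psi_t\big(x'+(x''-x')\Theta(t)/v\big)$ runs from $x'$ to $y'$. Its control is $u'=u+D\Psi_t\,(x''-x')\,\theta/v$. Hence $I_\theta(u'-u)\le e^{2L\ell}|x''-x'|^2/(4v)$. ∎

### A.2 Proof of Lemma 5.2

The noise in (2.1) can be written as $\sqrt\sigma\,\widetilde W(\Theta(t))$, where $\widetilde W$ is a Brownian motion on $[0,M]$. Controls of finite cost correspond to functions $U$ through

$$\int_0^tu=U(\Theta(t)),\qquad I_\theta(u)=\tfrac14\int|\dot U|^2,\tag{A.1}$$

where the last integral is over the range of $\Theta$. Beyond that range we extend $U$ by a constant.

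By (2.2), paths from $K$ with cost at most $M$ have bounded length. Every SGD step in $J$ is at most $\sqrt{v(J)}\le\sqrt{\sigma M}$. Hence $\int_J|\phi(t)-\phi(\underline t)|\,dt\le C\sqrt\sigma$. Gronwall's inequality gives

$$\sup_J|X-\phi|\le C\big(\|\sqrt\sigma\,\widetilde W-U\|_\infty+\sqrt\sigma\big),$$

with $C$ independent of the weight.

Schilder's theorem, in the form of [FW12, Chapter 3, Theorems 2.1 and 2.2], states exactly the bounds (i) and (ii) for $\sqrt\sigma\,\widetilde W$ with cost $\frac14\int|\dot U|^2$, uniformly over costs at most $M$. The last display transfers them to $X$. For (iii), take $\sigma=v(J)$ and $U=0$, and use the Gaussian tail of $\|\widetilde W\|_\infty$.

For (iv), the steps need not be small, so we steer the equation $\dot\phi=-\nabla f(\phi(\underline t))+u$ directly. Let $v=v(J)>0$ and $\alpha(t)=1-v^{-1}\int_0^ts$. As long as $\alpha>0$, solve

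$$\dot y=-\nabla f\big(i+\alpha(\underline t)y(\underline t)\big)/\alpha(\underline t),\qquad y(0)=x-i .$$

Since $\nabla f(i)=0$, we have $|\dot y|\le L|y(\underline t)|$, so $y$ is bounded. Put $u(t)=\dot\alpha(t)y(\bar t)$, where $\bar t$ is the first grid time not before $t$. Then $\phi=i+\alpha y$ at grid times, so $\phi$ ends at $i$.

Moreover, $|u|\le Cs/v$. With $\sigma=1$ and $\theta=s$, the function in (A.1) therefore satisfies $\int|\dot U|^2\le C/v$. The Cameron–Martin formula and symmetry give, for any $\varepsilon'>0$,

$$\mathbb P\Big(\sup_{[0,v]}|\widetilde W-U|\le\varepsilon'\Big)\ge e^{-C/v}\,\mathbb P\Big(\sup_{[0,\ell/L]}|\widetilde W|\le\varepsilon'\Big).$$

Gronwall's inequality completes the proof. ∎

### A.3 Proof of Lemma 5.3

Consider an SGD step from $x$ to $x'$, and write $g=\nabla f(x)$. Smoothness gives

$$f(x')-f(x)\le-\tfrac s2|g|^2-s(1-Ls)\,g\cdot\xi+\tfrac{Ls^2}2|\xi|^2 .$$

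Since $aLs^2\le as\le1/4$, Gaussian integration yields

$$\mathbb Ee^{af(x')}\le e^{af(x)}\exp\big(as(d-|g|^2/3)\big).$$

Outside a sublevel set of $f$ we have $|g|^2\ge3(d+1)$. Hence

$$\mathbb Ee^{af(x')}\le e^{-as}e^{af(x)}+(1-e^{-as})\,Ce^{aC},$$

and the claim follows by induction.

For the SDE, the generator applied to $e^{af}$ is at most $ae^{af}(d-|\nabla f|^2/3)\le-ae^{af}+aCe^{aC}$. Itô's formula with localization gives the same conclusion. ∎

### A.4 Proof of Proposition 5.4

**Part (a).** This part holds for any $r$ and $\ell$, and any $\eta\le1/2$. Given $M$, Lemma 5.3 and a union bound provide a compact set $K'$ that contains the first $e^{\delta'\beta}$ values of $Y$, except with probability $Ce^{-M\beta}$.

Choose a finite subset of the union of the basins that comes within $\gamma$ of every point of $K'$. Its flow lines are within $r/2$ of minima after some fixed number $n$ of blocks. By Lemma 5.1 on the first block, any point of $K'$ can be steered onto one of these lines at cost at most $C\gamma^2$.

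For small $\gamma$, Lemma 5.2(i) therefore gives a visit after $n$ blocks with probability at least $e^{-\delta'\beta/2}$. The Markov property over $\lfloor e^{\delta'\beta}/n\rfloor$ attempts proves (a).

For fixed $\sigma$, Lemmas 5.3 and 5.2(iv) also show that every minimum is visited infinitely often, almost surely.

**Transitions between visits.** Let $\delta_1>0$. We choose $r,\ell,\eta$ so that, for $x\in B_i$ and $j\ne i$,

$$e^{-\beta(V_\theta(i,j)+\delta_1)}\le\mathbb P_x(\text{the next visit is to }j)\le e^{-\beta(V_\theta(i,j)-\delta_1)}.\tag{A.2}$$

Note that costs for the weights $s/\sigma$ and $\theta$ differ by a factor $1+O(\eta)$.

For the lower bound, fix a nearly optimal path for each pair. Take $\ell$ so large that every block contains a translate of each path by a multiple of the period. Let the path wait at $i$ before this translate and at $j$ after it. Lemma 5.1, used on the first unit of time, moves its starting point to $x$ at an extra cost $O(r)$. Now apply Lemma 5.2(i).

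For the upper bound, put disjoint balls of radius $r$ around all critical points. A *hop* is the stretch of $(Y_k)$ between two consecutive indices at which it lies in these balls. Let $\delta_2>0$. We claim that, for small $r$ and $\eta$, a hop starting near $z$ ends near $z'$ with probability at most $e^{-\beta(V_\theta(z,z')-\delta_2)}$.

A flow line from a compact set spends a bounded time outside any neighborhood of the critical points. So it is within $r/2$ of a critical point at one of a bounded number of block ends. Lemma 5.2(iii), Lemma 5.3 and the Markov property then show that, for each $M$, a hop exceeds some fixed number of blocks with probability at most $e^{-M\beta}$.

For shorter hops, consider a path of cost $I$, for the weight $s/\sigma$, that starts within $r$ of $z$ and is within $2r$ of $z'$ at a later block end. Applying Lemma 5.1 on its first and last units of time gives

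$$V_\theta(z,z')^{1/2}\le((1+\eta)I)^{1/2}+Cr,$$

with $C$ depending only on $\theta$ and $L$. Lemma 5.2(ii) now proves the claim.

By (a), we may assume that the next visit comes within $e^{\delta_2\beta}$ blocks. If it is to $j$, erase loops from the sequence of critical points. This leaves at most $n_c$ hops, ordered in time, that form a chain from $i$ to $j$. Here $n_c$ is the number of critical points.

Sum over the chains and over the starting indices of the hops. The Markov property and the triangle inequality for $V_\theta$ give the bound $Ce^{2n_c\delta_2\beta}e^{-\beta V_\theta(i,j)}$. This proves (A.2) when $\delta_2$ is small.

**Parts (b) and (c).** We use the following result [FW12, Chapter 6, Lemma 3.3].

> Let the state space of a Markov chain be divided into $n$ classes. Suppose that for $k\ne l$, the transition probability from any point of class $k$ into class $l$ lies in $[p_{kl}/a,\,ap_{kl}]$, where $a>1$ and $p_{kl}>0$. Give a forest on the classes the weight $\prod p_{kl}$, taken over its arrows. Let $A$ be a set of classes, with $j\in A$ and $k\notin A$. From any point of class $k$, the probability of first entering $A$ in class $j$ is within a factor $a^{4^n}$ of the following ratio: the total weight of the $A$-forests in which $k$ leads to $j$, divided by the total weight of all $A$-forests.

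Apply this to the homogeneous chain of pairs (index, position) at successive visits. Take $p_{kl}=e^{-\beta V_\theta(k,l)}$, $a=e^{\delta_1\beta}$ and $A=\{i,j\}$, and sum over the first transition out of $i$.

Consider an $\{i,j\}$-forest in which $k$ leads to $j$, or in which $k=j$. Adding the arrow $i\to k$ produces a $\{j\}$-forest, and every $\{j\}$-forest arises exactly once in this way. So the probability in (b) is within a factor $e^{C\delta_1\beta}$ of

$$\frac{\text{total weight of the }\{j\}\text{-forests}}{\text{total weight of the }\{i,j\}\text{-forests}}\asymp e^{-\beta H_\theta(i,j)}.$$

Taking $\delta_1$ small proves (b). By (b) and the strong Markov property, the number of visits in (c) is dominated by a geometric variable with success probability $e^{-\beta(1+\delta)H_\theta(i,j)}$. This proves (c). ∎

## Appendix B. Technical Details for Section 6

### B.1 Proof of Lemma 6.3

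Let the pulse live on $[0,\ell]$, and extend it by zero. For $n>\ell$, choose a profile $\theta_n$ of period $n$ that has the same mass as $\theta$ on $[0,n]$ and satisfies $\|\theta_n-\theta\|_{L^1[0,n]}\le e^{-3Ln}$.

Using the same function $U$ in (A.1) matches the controls for $\theta$ and $\theta_n$ on $[0,n]$ and preserves their cost $I$. By the Cauchy–Schwarz and Gronwall inequalities, matched paths from the same point differ by at most $2\sqrt I\,e^{-Ln/2}$.

We first bound the cost of leaving $m$. Since $\Sigma$ is the boundary of $\mathcal A_{x^\star}$, Lemma 5.1 lets us steer $m$ into $\mathcal A_{x^\star}$ by time $\ell$ at a $\theta$-cost arbitrarily close to $E_\theta(m)$. The matched path is within $o(1)$ of $x^\star$ at time $n$. By Lemma 5.1, it can be brought to $x^\star$ during $[n,n+\ell]$ at cost $o(1)$. Thus

$$\limsup_nV_{\theta_n}(m,x^\star)\le E_\theta(m).$$

Next let $I<E_\theta(x^\star)$. For small $\gamma$, a path on $[0,\ell]$ that starts within $\gamma$ of $x^\star$ and has $\theta$-cost at most $I$ cannot end within $\gamma$ of $\Sigma$, by Lemma 5.1. Nor can it meet $\Sigma$, since switching off the control would keep it there. It therefore ends in a fixed compact subset of $\mathcal A_{x^\star}$. For large $n$, it is within $\gamma/2$ of $x^\star$ at time $n$.

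By matching one period at a time, a path from $x^\star$ with $\theta_n$-cost at most $I$ is within $\gamma$ of $x^\star$ at every multiple of $n$. It cannot reach $m$ and wait there. Hence

$$\liminf_nV_{\theta_n}(x^\star,m)\ge E_\theta(x^\star).$$

Since $V_{\theta_n}(x^\star,m)\le(1+\kappa_{\rm cyc})V_{\theta_n}(m,x^\star)$, the lemma follows. ∎

### B.2 Proof of Lemma 6.4

Let the pulse start at time $0$. Steering $i$ to $z$ on an interval of mass $1$ gives $E_\theta(i)\le M$, with $M$ independent of $p$. The lower bound $c$, which may depend on $p$, follows from (2.2) and Gronwall's inequality.

Fix $r_1$ so that $f$ is strongly convex within $2r_1$ of each minimum, and let $r\le r_1/2$. Let $\phi$ be a path from $B_i$ with cost $I\le(1-\varepsilon)E_\theta(i)$. Until the last paragraph, constants do not depend on $p$ or $r$.

**The path is bounded.** By (2.2), $\int|u|\le2\sqrt M$ on each of the $p$ intervals. So $g(t)=\int_0^te^{-(t-t')}u(t')\,dt'$ is bounded. The function $y=\phi-g$ satisfies $|\dot y+\nabla f(y)|\le(L+1)|g|$. Hence $f(y)$ decreases whenever $|y|$ is large, and $\phi$ stays in a fixed compact set $K$.

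**A steering principle.** Suppose that on an interval $J$ of bounded length a path has cost $I_J$ and ends at distance at least $\gamma$ from the flow line with the same starting point. By (2.2) and Gronwall's inequality, $J$ has mass at least $c\gamma^2/I_J$. By Lemma 5.1, on any interval of bounded length containing $J$, we can then move the endpoints by $\gamma'$. This raises the square root of the total cost by at most

$$C\sqrt{I_J}\;\gamma'/\gamma .\tag{B.1}$$

**The hypersurface repels.** Along a flow line in $\Sigma$ with unit normal $\nu$, the normal component of the linearized flow grows at the logarithmic rate $-\nu\cdot\nabla^2f\,\nu$. As $t\to\infty$, this rate tends to the modulus of the negative eigenvalue of $\nabla^2f(z)$, uniformly over compact sets of starting points in $\Sigma$.

So for some $\ell_0$, the time-$\ell_0$ flow at least doubles the distance to $\Sigma$ of points of $K$ near $\Sigma$. It keeps all other points of $K$ a fixed distance from $\Sigma$. Consequently there is $\gamma_0>0$ such that, for every $\gamma\le\gamma_0$, points of $K$ at distance at least $\gamma$ from $\Sigma$ are carried to distance at least $2\gamma$. We also take $\gamma_0$ so small that the $r_1$-ball about $i$ is at distance at least $2\gamma_0$ from $\Sigma$.

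**The path stays away from $\Sigma$.** Let $\alpha\in(0,1)$ be small, and put $n=\lceil\alpha^{-2}\rceil$ and $\gamma_j=\alpha^j\gamma_0$. Suppose that $\phi$ comes within $\gamma_n$ of $\Sigma$.

For $1\le j\le n$, let $t_j$ be the first time at which the distance is $\gamma_j$, and let $J_j=[(t_j-\ell_0)^+,t_j]$. By the repulsion estimate, the steering principle applies to $J_j$ with $\gamma=\gamma_j$. There are two cases.

- If $t_{j+1}-t_j\le\ell_0$ for some $j<n$, move $\phi(t_{j+1})$ onto $\Sigma$, using (B.1) with $\gamma'=\alpha\gamma_j$.
- Otherwise the $J_j$ are disjoint, and one of them has cost at most $\alpha^2I$. For that $j$, move $\phi(t_j)$ onto $\Sigma$, using (B.1) with $\gamma'=\gamma_j$.

In both cases, switch off the control afterwards. We obtain a path $\psi$ from $\phi(0)$ to $\Sigma$ with cost at most $(1+C\alpha)^2I$.

We now move the starting point of $\psi$ to $i$. Let $t$ be the first time at which $|\psi-i|=r_1$. By convexity, the path from $i$ with the same control stays within $r$ of $\psi$ until time $t$. The flow contracts the $r_1$-ball, so the steering principle applies to $\psi$ on $[(t-1)^+,t]$ with $\gamma=cr_1$. We use it to make the path from $i$ join $\psi$ at time $t$. This gives

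$$E_\theta(i)\le(1+Cr)^2(1+C\alpha)^2I .$$

For small $\alpha$ and $r$, this contradicts $I\le(1-\varepsilon)E_\theta(i)$. Fix such $\alpha$ and $r$.

**The path returns.** We have shown that $\phi$ stays in the compact set $\{x\in K\cap\mathcal A_i:\operatorname{dist}(x,\Sigma)\ge\gamma_n\}$. The flow brings this set within $r/4$ of $i$ by some integer time $p_1$.

Take $p=p_1p_2$, and split the intervals into $p_2$ consecutive groups of $p_1$. On some group the cost is at most $M/p_2$, so $\int|u|\le2\sqrt{p_1M/p_2}$ there. If $p_2$ is large, Gronwall's inequality shows that $\phi$ ends this group within $r/2$ of $i$. ∎
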